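# Proper Pointwise Replicable Learning of Halfspaces, Neural Networks, and O-Minimal Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is pointwise replicable if two runs with independent data and a common seed agree at any prescribed query, except with probability $\rho$. Every VC class on a countable domain has such a learner, but the known general constructions output functions outside the class. We show that the output can be kept inside the class for halfspaces, for neural networks, and for every class definable in an o-minimal structure. The learners are agnostic and distribution-free. Their sample sizes have the optimal dependence on the excess risk $\alpha$ and on the confidence. They are polynomial in $1/\rho$, in the dimension of a halfspace, and in the size of a ReLU network of fixed depth. No margin, norm bound, or bit precision enters. For halfspaces in fixed dimension, $O((\alpha\rho)^{-2-\eta})$ examples suffice at constant confidence for every $\eta>0$, which nearly matches the lower bound for improper learners.

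The main tool is a rigidity theorem. If two lists of models have the same order type and approximately the same statistics, then at every query they agree in almost every position. Two runs therefore need to agree only on an order type, which is a finite object.

## 1 Introduction

A user who trains a linear classifier usually wants a linear classifier back. The class may encode sparsity, interpretability, or a hardware constraint. We ask whether this requirement is compatible with predictions that survive retraining.

Hopkins, Impagliazzo, and Ye [HIY] introduced pointwise replicability and showed that it is attainable for every VC class. Zhang [Z] determined its agnostic sample complexity on countable domains. For VC dimension $V$ and failure probability $\beta$, it is
$$\Theta\big(\alpha^{-2}[V\rho^{-2}+\log(1/\beta)]\big).\tag{1}$$
Both learners round an ensemble point by point, so their outputs need not belong to the class. Zhang also gave a proper learner for VC dimension one. It orders the hypotheses so that each query cuts out an interval, and then takes a shared quantile. He showed that such an order can fail to exist in VC dimension two.

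We replace the linear order by an order type. This gives proper learners for halfspaces in all dimensions, for neural networks, and for all o-minimal classes, including arbitrary subclasses of these. For halfspaces in $\mathbb R^d$ we obtain the two sample bounds
$$\frac{\operatorname{poly}(d,1/\rho)+O(\log(1/\beta))}{\alpha^2}
\qquad\text{and}\qquad
\frac{C_{d,\eta}}{(\alpha\rho)^{2+\eta}}+O\!\left(\frac{\log(1/\beta)}{\alpha^2}\right).$$
By (1), the exponent $2$ in the second bound cannot be lowered for either $\alpha$ or $\rho$.

**Why properness is difficult.** The two runs cannot be made to output the same parameter, because even thresholds on $\mathbb Q$ have no fully replicable learner [ALMM, BGH+]. Nearby parameters do not suffice either. Without a margin, the relevant scale is unknown and can vary with position and direction. Closeness under the data distribution also falls short, since the query may have mass zero.

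**The construction and its main ingredients.** The law of an empirical-risk minimizer (ERM) can be approximated by a short list of models. There are infinitely many lists, but only finitely many order types. Each run selects, replicably, the order type of some good list. It then finds its own list of that type and outputs the entry at a shared random position.

Theorem 3.2 shows that the two lists are aligned. If they differ on a test involving $j$ coordinates, then they differ almost as much on a test involving $j-1$ coordinates. The loss in this step is a single correlation error. These losses add over the coordinates, which makes the bound polynomial in the dimension.

Two more steps give the near-optimal rate. A multiscale version of the construction produces a pointwise replicable deep point from about $\rho^{-2}$ draws (Theorem 4.1). A recursive description identifies a nearly optimal halfspace using $\operatorname{polylog}(1/\alpha)$ bits (Lemma 4.2).

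**Relation to earlier work.** Besides VC-one classes, [Z] treats properly the class of all functions on a finite set. For the weaker notion of approximate replicability, [HIY] gives a proper agnostic learner for thresholds and proper realizable learners for VC classes. Fully replicable or private halfspace learners rely on assumptions such as a margin [ILPS, KKLVZ] or a finite grid [BMNS]. Eaton et al. [EGH+] bound average disagreement for networks under strongly convex losses by varying the model size. We know of no earlier distribution-free proper pointwise replicable learner even for affine halfplanes.

Our selection rule is the random-threshold, random-order rule of Bun et al. [BGH+]. Selecting a small synthetic sample goes back to Blum, Ligett, and Roth [BLR]; we select only its type. We count types as Goodman and Pollack do [GP]. Helly-type aggregation was used for proper learning in [BHMZ], and our confidence amplification is that of [Z]. Symmetries of order types are studied in [M], and a projective rigidity theorem for their limits is proved in [GHJSV]. Our rigidity inequality is quantitative, makes no assumption on the support, and appears to be new.

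**Reading order.** Section 2 states the results. Section 3 constructs the general learner, and Section 4 sharpens it for halfspaces. The proofs are in the appendices.

## 2 Model and main results

As in [Z], the domain $\mathcal X$ is finite or countable. No bound depends on $\mathcal X$, and $\mathcal X=\mathbb Q^d$ is allowed. Labels are $\pm1$, and $\operatorname{sgn}(0)=+1$. Write the nonempty class as $\mathcal H=\{h_w:w\in W\}$. For a distribution $D$ on labeled examples, put
$$R(w)=\mathbb P_D\{h_w(X)\ne Y\},\qquad \mathrm{OPT}=\inf_{w\in W}R(w).$$

A *proper learner* maps a sample of fixed size and an independent seed to some $w\in W$. It is an *agnostic $(\alpha,\beta)$-learner* if $\mathbb P\{R(w)>\mathrm{OPT}+\alpha\}\le\beta$ for every $D$. It is *$\rho$-pointwise replicable* if
$$\mathbb P\{h_w(x)\ne h_{w'}(x)\}\le\rho\qquad\text{for every }D\text{ and every }x\in\mathcal X,$$
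where $w,w'$ come from independent samples and the same seed. Let $m^{\rm prop}_{\mathcal H}(\alpha,\beta,\rho)$ be the least sample size of a proper learner with both properties. Throughout, $\alpha,\beta,\rho\in(0,1/10)$, and computation is unrestricted.

We consider three kinds of classes. In each, $W$ may be any nonempty subset of the parameter space.

* **Halfspaces.** Here $\mathcal X,W\subseteq\mathbb R^d$ and $h_w(x)=\operatorname{sgn}\langle w,x\rangle$. Affine halfspaces and polynomial thresholds are included by lifting.
* **Networks.** Inputs lie in $\mathbb R^d$ and have first coordinate $1$. A fixed architecture has $\ell$ layers. Each unit $v$ forms a weighted sum $z_v$ of input coordinates and outputs of earlier layers. It outputs either $\max(z_v,0)$ or $\mathbf 1\{z_v\ge0\}$. The prediction is $\operatorname{sgn}z_v$ at a designated unit. The *size* $n\ge2$ bounds $d$, the number of units, and the number of weights.
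* **Definable classes.** The relation $h_w(x)=+1$ is the restriction of a relation definable in an o-minimal expansion of the real field. This covers all semialgebraic classes, and fixed feedforward architectures with sigmoid units or softmax attention [vdD, KCS+].

**Theorem 2.1 (Proper learning of geometric classes).** *For each of these classes,*
$$m^{\rm prop}_{\mathcal H}(\alpha,\beta,\rho)\le\alpha^{-2}\big(M+C\log(1/\beta)\big),$$
*where $C$ is universal and*

* *(a) $M=Cd^{14}\rho^{-8}\log^4(d/\rho)$ for halfspaces;*
* *(b) $M=n^{C\ell}\rho^{-8}\log^4(1/\rho)$ for networks;*
* *(c) $M=\rho^{-C'}$ for definable classes, where $C'$ depends only on the defining relation.*

**Theorem 2.2 (Near-optimal rates for halfspaces).** *Let $\mathcal H$ consist of all halfspaces on $\mathcal X\subseteq\mathbb R^d$, and let $\eta\in(0,1)$.*

* *(a) $m^{\rm prop}_{\mathcal H}(\alpha,\beta,\rho)\le C_{d,\eta}(\alpha\rho)^{-2-\eta}+C\alpha^{-2}\log(1/\beta)$.*
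* *(b) There is a proper learner that is $\rho$-pointwise replicable on all distributions and, when $\mathrm{OPT}=0$, has risk at most $\alpha$ with probability at least $1-\beta$. Its sample size is at most*
$$C_\eta\,d^{C/\eta}\,\frac{\log(1/\alpha)\log(1/\beta)}{\alpha\rho^{2+\eta}}.$$

Part (b) should be compared with the realizable lower bound $\widetilde\Omega(V/(\alpha\rho^2))$ of [HIY] for $V\ge2$.

Replacing $\rho$ by $\rho\gamma$ and applying Fubini's theorem and Markov's inequality shows that the two outputs differ on more than a $\gamma$ fraction of $D$ with probability at most $\rho$. Thus both theorems also give proper $(\rho,\gamma)$-approximately replicable learners in the sense of [HIY].

**Conventions.** The symbol $C$ denotes a universal constant that may change between uses, and $\|\cdot\|$ is the supremum norm. Every choice in an algorithm follows a fixed rule, with a fixed default if no valid choice exists. All laws on $W$ are countably supported, so no measurability issue arises.

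## 3 Constructing the proper learner

### 3.1 Describe a list of models by its type

A *test* is a function $f:W\to\{\pm1\}$. A query $x$ defines the test $f_x(w)=h_w(x)$. For a law $\mu$ on $W$, let $K_\mu(f,g)=\mathbb E_\mu[fg]$. For a list $P=(p_1,\dots,p_k)\in W^k$, define $K_P$ using a uniformly random entry. For two lists $P,Q$ of length $k$, put
$$u(f)=u_{P,Q}(f)=\tfrac1k\,\#\{i:f(p_i)\ne f(q_i)\}.$$

**Definition 3.1 (Rigidity).** Let $A,V^*,\Lambda(k)\ge1$. A class is *$(A,V^*,\Lambda)$-rigid* if there are

* a family $\mathcal F$ of tests of VC dimension at most $V^*$, and
* for each $k$, a map $\operatorname{type}:W^k\to\Sigma_k$ with $\log|\Sigma_k|\le\Lambda(k)$,

such that
$$\operatorname{type}(P)=\operatorname{type}(Q)\quad\Longrightarrow\quad u_{P,Q}(f_x)\le A\,\|K_P-K_Q\|\ \text{ for all }x\in\mathcal X.\tag{2}$$
The norm is taken over $\mathcal F\times\mathcal F$.

The norm in (2) ignores the order of the entries, whereas $u_{P,Q}$ compares them position by position.

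**Theorem 3.2 (Rigidity of geometric classes).**

* *(a) Halfspaces are $(d,\ d,\ Cd^2k\log(k+d))$-rigid.*
* *(b) Networks are $((3n^2)^\ell,\ Cn^2,\ Cn^2k(n+\log k))$-rigid and have VC dimension at most $Cn^2$.*
* *(c) A definable class is $(C',C',(2k)^{C'})$-rigid and has VC dimension at most $C'$, where $C'$ depends only on the defining relation.*

For halfspaces, the type consists of the signs of all $d\times d$ determinants formed from $p_1,\dots,p_k$ and the coordinate vectors. All three parts follow by iterating one inequality.

**Lemma 3.3 (Comparison).** *Let $f,f',g$ be tests such that $g=f$ wherever $f\ne f'$. Suppose $f'(p_i)=f(q_i)$ for all but a fraction $e$ of the indices. Then*
$$u(f)\le u(g)+\tfrac12|K_P(f,g)-K_Q(f,g)|+2e.$$

### 3.2 Agree on one element of a finite set

Let $\Sigma$ be finite and let $s:\Sigma\to\mathbb R\cup\{\infty\}$ satisfy $\min s\le0$. Call a score $\hat s$ *$t$-accurate* if $s-t\le\hat s\le s+t$. The seed supplies a uniform $U\in[1,2]$ and an independent uniform ordering of $\Sigma$. The rule *Select* returns the first $\sigma$ with $\hat s(\sigma)\le U$.

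**Lemma 3.4 (Selection, after [BGH+]).** *Let $0<t\le1$. On every $t$-accurate score, the output satisfies $s(\sigma)\le3$. Outside a set of seeds of probability at most $2t\log|\Sigma|$, all $t$-accurate scores give the same output.*

### 3.3 Select a type and realize it

Fix a rigid class and $\varepsilon\in(0,1)$. Put $k=\lceil CV^*/\varepsilon^2\rceil$ and $\Lambda=\Lambda(k)$.

An *instance* is a law $\mu$ on $W$ together with a constraint function $F:W\to\mathbb R$ such that $\mu\{F>0\}\le\varepsilon/4$. Define
$$\operatorname{cost}(P)=\max\Big\{\frac{\|K_P-K_\mu\|}{\varepsilon}-1,\ F(p_1),\dots,F(p_k)\Big\},\qquad
s(\sigma)=\inf_{\operatorname{type}(P)=\sigma}\operatorname{cost}(P).$$
A type is *admissible* if $s(\sigma)\le3$.

A *$t$-estimate* is a pair $(\hat K,\hat F)$ with $\|\hat K-K_\mu\|\le t\varepsilon$ and $\|\hat F-F\|\le t$. Substituting it above gives estimated costs and scores. To *realize* $\sigma$ from an estimate, choose a list of type $\sigma$ with estimated cost at most $5$.

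**Proposition 3.5 (One round).** *For every instance, $\min s\le0$, and a $t$-estimate gives a $t$-accurate score. Suppose $\sigma$ is admissible and $P,Q$ realize it from two $1$-estimates. Then all their entries satisfy $F\le6$, and*
$$u_{P,Q}(f_x)\le14A\varepsilon\qquad\text{for every }x\in\mathcal X.$$

### 3.4 Apply the round to independent ERMs

Let $V\ge1$ bound the VC dimension of $\mathcal H$, and set $\varepsilon=\rho/(112A)$. Take $\mu$ to be the law of an ERM on $m_0=\lceil C(V+\log(1/\varepsilon))/\alpha^2\rceil$ examples, and put
$$F(w)=28\,(R(w)-\mathrm{OPT})/\alpha-1.$$
The base learner has four steps.

1. Estimate $K_\mu$ from independent ERMs, and estimate $F$ from a validation sample.
2. Apply Select to the estimated scores of the types.
3. Realize the selected type from the same estimate, obtaining a list $P$.
4. Output $p_I$, where $I$ is an independent shared uniform index.

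Finally, apply the repair step of [Z], recalled in Appendix A.

**Theorem 3.6 (Rigid classes are properly learnable).** *For an $(A,V^*,\Lambda)$-rigid class, with $k=\lceil CV^*A^2/\rho^2\rceil$,*
$$m^{\rm prop}_{\mathcal H}(\alpha,\beta,\rho)\le
\frac{C}{\alpha^2}\left[\frac{A^2\Lambda(k)^2\,(V+\log(A/\rho))\,(V^*+\log(1/\rho))}{\rho^4}+\log\frac1\beta\right].$$

## 4 Approach the optimal rate for halfspaces

In this section $W=\mathbb R^d$ and $\theta=1/(4(d+1))$.

### 4.1 Stabilize a deep point

For a law $\nu$ on $\mathbb R^d$, define
$$\operatorname{depth}_\nu(w)=\inf_{x\in\mathcal X}\nu\{w':h_{w'}(x)=h_w(x)\}.$$
A deep parameter reproduces every prediction on which $\nu$ is nearly unanimous.

**Theorem 4.1 (Pointwise replicable deep points).** *Let $\eta\in(0,1)$ and $\rho,\zeta\in(0,1/10)$. There is a procedure that uses a shared seed and at most $C_\eta d^{C/\eta}\rho^{-2-\eta}\log(1/\zeta)$ independent draws from an unknown law $\nu$. Its output has depth at least $\theta$ with probability at least $1-\zeta$. Two runs disagree at any fixed query with probability at most $\rho$.*

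The procedure runs several coarse rounds. Draws become more expensive in later rounds. Those rounds also need less accurate selection, because a fixed query has probably been decided already. The two effects cancel in the sample count.

### 4.2 Name a good halfspace with few bits

With label noise, a deep point among accurate halfspaces can be inaccurate. We therefore first agree on a small cluster of accurate halfspaces. Put
$$G_D(w,v)=\mathbb E_D[h_w(X)h_v(X)],\qquad \operatorname{dist}_D(w,v)=\mathbb P_D\{h_w(X)\ne h_v(X)\}.$$
Let $W_j$ be the set of vectors whose coordinates after the $j$th vanish.

**Lemma 4.2 (Short names).** *For $0\le j\le d$ there is a constant $c_j\ge1$ with the following property. Let $r>0$ be sufficiently small in terms of $d$, and put $\lambda=(\log(1/r))^{-c_j}$. There are a set $\Sigma$ of names with $\log|\Sigma|\le1/\lambda$ and a decoder $\operatorname{Dec}(\sigma,\hat G,\hat F)\in W_j$.*

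*For every $D$ and every $F:W_j\to\mathbb R$ that takes a nonpositive value, there is a name $\sigma$ such that the outputs*
$$\operatorname{Dec}(\sigma,\hat G,\hat F)\qquad\text{with}\qquad\|\hat G-G_D\|\le\lambda r,\quad\|\hat F-F\|\le\lambda$$
*all satisfy $F\le1$ and lie within $\operatorname{dist}_D$-distance $r$ of one another.*

The learner of Theorem 2.2(a) selects a name by Lemma 3.4. Decoding this name on fresh samples gives a law concentrated on one accurate cluster. The learner applies Theorem 4.1 to that law.

## 5 Conclusion

For the standard geometric classes, stable predictions can come from a model in the class itself. Two runs can agree on a finite combinatorial description even when they cannot agree on a parameter, and rigidity turns this into agreement at each query. For halfspaces in fixed dimension, properness changes neither the exponent of $\alpha$ nor that of $\rho$.

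We do not claim computational efficiency, optimality of the exponents of $d$ and $\rho$ in Theorem 2.1, or any result for arbitrary VC classes. The constant in Theorem 2.2(a) grows rapidly with $d$, and we leave open whether it can be made polynomial.

## Appendix A. Proof roadmap and standard inputs

Appendix B proves rigidity. Appendix C turns it into Theorem 2.1. Appendices D and E prove the two results of Section 4, and Appendix F combines them. We use the following known facts.

**(A1) Uniform convergence** [AB]. For a binary class of VC dimension at most $V\ge1$, a sample of size $C(V+\log(1/\zeta))/t^2$ estimates all means to within $t$, except with probability $\zeta$. The same holds for pairwise products, whose VC dimension is $O(V)$. With $C(V\log(1/t)+\log(1/\zeta))/t$ examples and $t\le1/2$, every consistent hypothesis has risk at most $t$, except with probability $\zeta$. The class has at most $(m+1)^V$ traces on $m$ points.

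**(A2) Packing** [H]. Under any distribution, a subset of such a class with pairwise disagreement at least $t$ has at most $(C/t)^V$ members.

**(A3) Sign patterns** [Wa, PR]. Any $m$ polynomials of degree at most $q\ge1$ in $a$ real variables realize at most $(Cqm)^a$ patterns in $\{-,0,+\}^m$.

**(A4) Determinants determine sign vectors** [BLS+, Ch. 3]. Suppose two spanning configurations $(y_i)$ and $(y_i')$ in $\mathbb R^d$ have the same signs for all corresponding $d\times d$ determinants. Then for every $a$ there is $a'$ such that $\langle a,y_i\rangle$ and $\langle a',y_i'\rangle$ have the same sign for all $i$. Here signs take values in $\{-,0,+\}$.

**(A5) O-minimality** [vdD, Chs. 3 and 5]. A definable subset of $\mathbb R^{m+1}$ is a finite union of cells. Each cell lies over a definable subset of $\mathbb R^m$. It is either the graph of a definable function or the open band between two such functions, with $\pm\infty$ allowed. Every definable family has finite VC dimension.

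**(A6) Rare repair** [Z, Lemma S4.3]. Suppose a learner has pointwise disagreement less than $\rho/2$, and has excess risk above $\alpha/4$ with probability less than $\rho/64$. With $C(V+\log(1/(\beta\rho)))/\alpha^2$ further examples it becomes a $\rho$-pointwise replicable agnostic $(\alpha,\beta)$-learner. The new output is either the old output or an ERM, so properness is preserved.

## Appendix B. Rigidity

Throughout this appendix, $\Delta=\|K_P-K_Q\|$.

**Proof of Lemma 3.3.** For every $i$,
$$\big(f(p_i)-f(q_i)\big)g(p_i)=\big[f(p_i)g(p_i)-f(q_i)g(q_i)\big]+f(q_i)\big(g(q_i)-g(p_i)\big).$$
Suppose $f'(p_i)=f(q_i)$. If $f(p_i)\ne f(q_i)$, then $f$ and $f'$ differ at $p_i$, so $g(p_i)=f(p_i)$. Hence the left side equals $|f(p_i)-f(q_i)|$. At every other index it is at least $|f(p_i)-f(q_i)|-4$. Averaging over $i$ gives
$$2u(f)-4e\le|K_P(f,g)-K_Q(f,g)|+2u(g).\qquad\square$$

**Proof of Theorem 3.2(a).** Let $\mathcal F$ consist of the tests $f_a(w)=\operatorname{sgn}\langle a,w\rangle$ for $a\in\mathbb R^d$. Its VC dimension is at most $d$. The type of $P$ records the three-valued signs of all $d\times d$ determinants formed from $p_1,\dots,p_k,e_1,\dots,e_d$. These are at most $(k+d)^d$ polynomials of degree at most $d$ in $dk$ variables. Fact (A3) gives the stated $\Lambda$.

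Let $P,Q$ have the same type. We show by induction on $j$ that $u(f_a)\le j\Delta/2$ whenever the coordinates of $a$ after the $j$th vanish. For $j=0$ the test is constant.

For the inductive step we may assume $a_j\ne0$. By (A4), there is $a'$ with $f_{a'}(p_i)=f_a(q_i)$ for all $i$. Since the configurations include the coordinate vectors, we may also take the coordinates of $a'$ to have the same signs as those of $a$. After positive rescaling, $a'_j=a_j$. Thus $a-a'$ vanishes after coordinate $j-1$.

If $\langle a,w\rangle\ge0>\langle a',w\rangle$, then $\langle a-a',w\rangle>0$. If $\langle a,w\rangle<0\le\langle a',w\rangle$, then $\langle a-a',w\rangle<0$. Therefore
$$f_{a-a'}=f_a\quad\text{wherever}\quad f_a\ne f_{a'}.\tag{3}$$
Lemma 3.3 with $e=0$ gives $u(f_a)\le u(f_{a-a'})+\Delta/2\le j\Delta/2$. Taking $j=d$ proves (2). $\square$

**Proof of Theorem 3.2(b).** Let $\pi$ assign a sign to every unit. Define vectors $y_{v,\pi}(w)\in\mathbb R^d$ layer by layer, as follows. In the weighted sum for $z_v$, replace the $j$th input by $e_j$. Replace the output of an earlier unit $v'$ by

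* $0$, if $\pi_{v'}=-1$;
* $y_{v',\pi}(w)$, if $\pi_{v'}=+1$ and $v'$ is a ReLU;
* $e_1$, if $\pi_{v'}=+1$ and $v'$ is a threshold.

The entries of $y_{v,\pi}$ are polynomials in $w$ of degree at most $\ell\le n$. They depend only on the signs that $\pi$ gives to earlier layers. If $\pi(x,w)$ lists the actual values of $\operatorname{sgn}z_v$ on input $x$, then $z_v=\langle x,y_{v,\pi(x,w)}(w)\rangle$.

Let $\mathcal F$ consist of the tests
$$f_{v,x,a}(w)=\operatorname{sgn}\langle a,y_{v,\pi(x,w)}(w)\rangle,\qquad x\in\mathcal X,\ a\in\mathbb R^d.$$
The type of $P$ records the signs of all $d\times d$ determinants formed from the vectors $y_{v,\pi}(p_i)$ and $e_1,\dots,e_d$.

*Counting.* There are at most $(kn2^n+n)^n$ determinants, of degree at most $n^2$, in at most $kn$ variables. Fact (A3) gives the stated $\Lambda$. On $m$ parameter vectors, a test is determined by $v$ and by the signs of $x$ and $a$ against at most $mn2^n$ vectors. There are thus at most $n(mn2^n+1)^{2n}$ traces, so $V^*\le Cn^2$. On $m$ inputs, the predictions are determined by the signs of at most $mn2^n$ polynomials in $w$. Fact (A3) then gives $V\le Cn^2$.

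*Alignment.* Let $P,Q$ have the same type, and fix $x$. Let $b_t$ be the fraction of indices $i$ for which $\pi(x,p_i)$ and $\pi(x,q_i)$ differ in one of the first $t$ layers. In particular $b_0=0$.

Fix a unit $v$ in layer $t$, and let $a_j$ be the last nonzero coordinate of a vector $a$. As in part (a), there is $a'$ such that $a-a'$ vanishes after coordinate $j-1$ and
$$\operatorname{sgn}\langle a',y_{v,\pi}(p_i)\rangle=\operatorname{sgn}\langle a,y_{v,\pi}(q_i)\rangle\quad\text{for all }\pi,i.$$
Hence $f_{v,x,a'}(p_i)=f_{v,x,a}(q_i)$ for all but a fraction $b_{t-1}$ of the indices. By (3), applied at the vector $y_{v,\pi(x,w)}(w)$, Lemma 3.3 gives
$$u(f_{v,x,a})\le u(f_{v,x,a-a'})+\Delta/2+2b_{t-1}.$$
Start from $a=x$ and repeat at most $d$ times to reach a constant test. Summing over the units of layer $t$ yields
$$b_t\le b_{t-1}+n^2(\Delta/2+2b_{t-1}).$$
Thus $b_t+\Delta/4\le3n^2(b_{t-1}+\Delta/4)$, and $u(f_x)\le b_\ell\le(3n^2)^\ell\Delta$. $\square$

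**Proof of Theorem 3.2(c).** Write $[E]$ for the $\pm1$ indicator of a condition $E$. A definable family $\{f_z\}$ of tests has *level $j$* if its members depend only on $w_1,\dots,w_j$. Its *trace set* on $P$ is $\{(f_z(p_i))_{i\le k}:z\}$.

We claim that every definable family $\mathcal A$ admits a constant $A$ and a finite collection $\mathcal C$ of definable families with the following property. If $P,Q$ have equal trace sets for every member of $\mathcal C$, then $u(f)\le A\Delta$ for all $f\in\mathcal A$, where $\Delta$ is computed over $\bigcup\mathcal C$. Enlarging $\mathcal C$ preserves this property.

We induct on the level. At level zero all tests are constant. At level $j$, apply (A5) in the variables $(z,w_1,\dots,w_j)$. It expresses $f_z$ as a fixed Boolean combination of finitely many tests. Each belongs to a definable family of level $j-1$, or to a family of one of the forms
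$$[w_j\ge b(z,w_{<j})],\qquad[w_j>b(z,w_{<j})],\tag{4}$$
where $b$ is definable and is extended by zero outside its domain. The quantity $u$ is subadditive under Boolean combinations. It therefore suffices to treat a single family $\{f_z\}$ of the form (4).

The tests $g_{z,z'}=[b(z,w_{<j})<b(z',w_{<j})]$ form a definable family of level $j-1$. Moreover, $g_{z,z'}=f_z$ wherever $f_z\ne f_{z'}$. Put both families in $\mathcal C$, together with the collection that induction supplies for $\{g_{z,z'}\}$. Equality of trace sets provides, for each $z$, some $z'$ with $f_{z'}(p_i)=f_z(q_i)$ for all $i$. Lemma 3.3 gives $u(f_z)\le u(g_{z,z'})+\Delta/2$, which proves the claim.

Apply the claim to the family $\{f_x\}$ given by the defining relation. Let $\mathcal F=\bigcup\mathcal C$, and let the type list the trace sets of the members of $\mathcal C$. By (A5), both $V$ and $V^*$ are finite. Each trace set consists of at most $(k+1)^{V^*}$ strings of $k$ bits. Hence we may take $\Lambda(k)=|\mathcal C|\,k(k+1)^{V^*}$. $\square$

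## Appendix C. From rigidity to learning

**Proof of Lemma 3.4.** Let $N(a)=\#\{\sigma:s(\sigma)\le a\}$, which is positive for $a\ge0$. Every $t$-accurate score satisfies
$$\varnothing\ne\{s\le U-t\}\subseteq\{\hat s\le U\}\subseteq\{s\le U+t\}.$$
This proves the first assertion. All outputs coincide if the first element of the largest set belongs to the smallest. Given $U$, this fails with probability
$$1-\frac{N(U-t)}{N(U+t)}\le\log N(U+t)-\log N(U-t).$$
The mean of the right side is $\int_{2-t}^{2+t}\log N-\int_{1-t}^{1+t}\log N\le2t\log|\Sigma|$. $\square$

**Proof of Proposition 3.5.** Conditioning $\mu$ on $\{F\le0\}$ changes $K_\mu$ by at most $\varepsilon/2$. By (A1), some list of $k$ draws from the conditioned law approximates its correlations to within $\varepsilon/2$. This list has cost at most zero.

A $t$-estimate changes every cost, and hence every score, by at most $t$. For $t=1$, an admissible type has estimated score at most $4$, so a list with estimated cost at most $5$ exists. Its true cost is at most $6$. Thus its entries satisfy $F\le6$, and its correlations are within $7\varepsilon$ of $K_\mu$. For two such lists, $\|K_P-K_Q\|\le14\varepsilon$, and (2) applies. $\square$

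**Proof of Theorem 3.6.** By (A1), the ERM has excess risk at most $\alpha/28$ except with probability $\varepsilon/4$. So $(\mu,F)$ is an instance.

Put $t=\rho/(16\Lambda)$. Let $\hat K$ be the empirical correlations of $C(V^*+\log(1/\rho))/(t\varepsilon)^2$ independent ERMs. Define $\hat F$ by replacing $R$ and $\mathrm{OPT}$ with their empirical values on $C(V+\log(1/\rho))/(t\alpha)^2$ examples. By (A1), this is a $t$-estimate except with probability $\rho/128$.

On that event the selected type is admissible. The output then satisfies $F\le6$, so its excess risk is at most $\alpha/4$.

Fix a query $x$. Two runs can disagree at $x$ only if an estimate fails, or the types differ, or $I$ is a position where two lists of the same admissible type disagree. The index $I$ is independent of both lists. Lemma 3.4 and Proposition 3.5 bound the total probability by
$$\frac{2\rho}{128}+2t\Lambda+14A\varepsilon=\frac\rho{64}+\frac\rho8+\frac\rho8<\frac\rho2.$$
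Now apply (A6). Apart from the term involving $\beta$, the examples used by the ERMs dominate the budget, which gives the stated bound. $\square$

**Proof of Theorem 2.1.** Substitute Theorem 3.2 into Theorem 3.6. For halfspaces, $A=V=V^*=d$, so $k\le Cd^3/\rho^2$ and $\Lambda\le Cd^5\rho^{-2}\log(d/\rho)$. For networks, $A,V,V^*\le n^{C\ell}$ and $\Lambda\le n^{C\ell}\rho^{-2}\log(1/\rho)$. For definable classes, $A,V,V^*$ are constants and $\Lambda$ is polynomial in $1/\rho$. $\square$

## Appendix D. The deep-point procedure

**Proof of Theorem 4.1.** Set
$$L=\lceil7/\eta\rceil,\qquad\delta=\Big(\frac{\rho}{2L+2}\Big)^{1/L},\qquad\varepsilon=\frac{\theta\delta}{16d},\qquad\zeta'=\frac{\min(\rho,\zeta)}{4L+4}.$$
We use the round of Section 3.3 with $A=V^*=d$. Let $B=Cd^C\log(2/\delta)$, with $C$ large enough for the bounds below. In particular $\Lambda\le B\delta^{-2}$.

*Step 1: attach an instance to a law.* By Helly's theorem, every finite multiset in $\mathbb R^d$ has a centerpoint. This is a point lying in every convex set that contains more than a fraction $d/(d+1)$ of the multiset. The sets $\{w:h_w(x)=b\}$ are convex for both signs $b$. So a centerpoint has empirical depth at least $4\theta$. By (A1), a centerpoint of $Cd^2(d+\log(1/\xi))$ draws from $\nu$ has $\nu$-depth at least $2\theta$, except with probability $\xi$.

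Let $\mu_\nu$ be the law of this centerpoint for $\xi=\varepsilon/4$, and put
$$F_\nu=12-6\operatorname{depth}_\nu/\theta.$$
Then $(\mu_\nu,F_\nu)$ is an instance, and $F_\nu\le6$ means depth at least $\theta$. Estimate $K_{\mu_\nu}$ from independent centerpoints and $F_\nu$ from empirical depth. By (A1), a $t$-estimate with failure probability $\xi\le1/2$ costs at most $B\delta^{-2}t^{-2}\log(1/\xi)$ draws from $\nu$.

*Step 2: refine the law.* Given a type $\sigma$, draw a fresh estimate of the size that makes it a $1$-estimate except with probability $\varepsilon$, and realize $\sigma$ from it. Let $\nu[\sigma,i]$ be the law of the $i$th entry. One draw from this law costs at most $B^2\delta^{-2}$ draws from $\nu$.

Say that $x$ is *settled at $b$* for $\nu$ if $\nu\{w:h_w(x)\ne b\}<\theta$. Every parameter of depth at least $\theta$ then predicts $b$ at $x$. For admissible $\sigma$ we have two properties.

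* **(S1)** If $x$ is settled at $b$ for $\nu$, then it is settled at $b$ for every $\nu[\sigma,i]$.
* **(S2)** Every $x$ is settled for $\nu[\sigma,i]$ for all but a fraction $\delta$ of the indices $i$.

For (S1), Proposition 3.5 shows that the $i$th entry has $\nu$-depth at least $\theta$, except with probability $\varepsilon<\theta$. For (S2), compare two independent realizations. Their expected fraction of disagreements at $x$ is at most $14d\varepsilon+2\varepsilon\le\theta\delta$. At an unsettled index they disagree with probability at least $2\theta(1-\theta)\ge\theta$.

*Step 3: iterate.* Put $\nu_0=\nu$. For $j=0,\dots,L-1$, do the following with fresh draws and fresh shared seeds.

1. Compute a $t_j$-estimate of $(\mu_{\nu_j},F_{\nu_j})$ with failure probability $\zeta'$, where $t_j=\delta^{L-j}/(2\Lambda)$.
2. Apply Select to obtain $\sigma_j$, and draw a shared uniform index $I_j$.
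3. Put $\nu_{j+1}=\nu_j[\sigma_j,I_j]$.

The law $\nu_j$ is determined by $\nu$ and the earlier pairs $(\sigma_i,I_i)$. It is sampled recursively, at a cost of at most $(B^2\delta^{-2})^j$ draws from $\nu$. Output a centerpoint of enough draws from $\nu_L$ to have $\nu_L$-depth at least $\theta$, except with probability $\zeta'$.

Call a run *sound* if none of these $L+1$ failure events occurs. In a sound run all selected types are admissible. By (S1), if $x$ is settled at $b$ for some $\nu_j$, then the output predicts $b$ at $x$. The case $j=0$ says that the output has $\nu$-depth at least $\theta$. This proves the depth guarantee.

*Step 4: compare two runs.* Fix $x$. Let $E_j$ be the event that, in the first run, $\sigma_0,\dots,\sigma_{j-1}$ are admissible and $x$ is unsettled for $\nu_0,\dots,\nu_j$. Each index is independent of everything preceding it, so (S2) gives $\mathbb P(E_j)\le\delta^j$.

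Suppose both runs are sound and disagree at $x$. Let $j\le L$ be the number of initial rounds in which they select equal types. They share $\nu_0,\dots,\nu_j$, and $x$ is unsettled for all of these laws. Hence $E_j$ holds.

If $j<L$, the runs also select different types in round $j$, from accurate estimates of the same instance. Conditional on any past in which the earlier types agree, Lemma 3.4 bounds the probability of this by $2t_j\Lambda=\delta^{L-j}$. The total disagreement probability is therefore at most
$$2(L+1)\zeta'+\sum_{j=0}^{L}\delta^j\delta^{L-j}\le\rho.$$

*Step 5: count draws.* Round $j$ uses at most
$$B\delta^{-2}t_j^{-2}\log(1/\zeta')\,(B^2\delta^{-2})^j\le4B^{2j+3}\delta^{-2L-6}\log(1/\zeta')$$
draws from $\nu$. The final centerpoint uses at most $B^{2L+1}\delta^{-2L}\log(1/\zeta')$. We have $\delta^{-2L-6}=((2L+2)/\rho)^{2+6/L}$ and $6/L<\eta$. The gap between these exponents absorbs all powers of $\log(1/\rho)$. $\square$

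## Appendix E. Short names

**Proof of Lemma 4.2.** We induct on $j$. For $j=0$ the decoder outputs $0$, and we take $c_0=1$.

For $j\ge1$, write $c=c_{j-1}$ and $J=\log(1/r)$. Set
$$c_j=2c+3,\qquad\lambda=J^{-c_j},\qquad r'=rJ^{-c-2},\qquad\lambda'=(\log(1/r'))^{-c}.$$
We use the decoder of level $j-1$ at precision $r'$. Choose $T=\lceil CdJ\rceil$ so that, by (A2), every set of halfspaces with pairwise distances at least $r/4$ has fewer than $2^T$ members. Put $\gamma=1/(4T)$ and $e=4\lambda+8r'/r$. For sufficiently small $r$ we have $(2J)^{-c}\le\lambda'\le1$, and consequently
$$e\le\gamma\lambda'/2,\qquad\lambda r\le\lambda'r'.\tag{5}$$

Fix $D$ and $F$, and drop the subscript $D$. Choose $w^0$ with $F(w^0)\le0$. The name first records whether $w^0_j$ is negative, zero, or positive. If it is zero, append the lower-level name for the restriction of $F$ to $W_{j-1}$ and use that decoder. Its tolerances are met by (5).

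Otherwise let $\Omega$ be the set of $w\in W_j$ whose $j$th coordinate has the same strict sign as $w^0_j$. For $w,w'\in\Omega$, the vector $v=w/|w_j|-w'/|w'_j|$ lies in $W_{j-1}$. The argument for (3) shows that $h_v=h_w$ wherever $h_w\ne h_{w'}$. Hence
$$G(w,v)-G(w',v)=2\operatorname{dist}(w,w').\tag{6}$$

*Constructing the name.* Put $a_i=3\gamma i$. We construct functions $F=F_0\le F_1\le\cdots$ on $\Omega$ such that $F_i$ takes a value at most $a_i$. Stop when $\{F_i\le a_i+\gamma\}$ has diameter at most $r$. If the construction has not stopped, define on $W_{j-1}$
$$\Phi_i(v)=\inf_{w,w'\in\Omega}\max\Big\{\frac{F_i(w)-a_i}{\gamma}-1,\ \ \frac{F_i(w')-a_i}{\gamma}-1,\ \ 8-\frac4r\big(G(w,v)-G(w',v)\big)\Big\}.$$
This function is real-valued, and by (6) it takes a nonpositive value. Let $\sigma_i$ be its lower-level name, and put $v_i=\operatorname{Dec}(\sigma_i,G,\Phi_i)$.

Since $\Phi_i(v_i)\le1<2$, there are $w^+,w^-\in\Omega$ with
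$$F_i(w^\pm)\le a_{i+1},\qquad G(w^+,v_i)-G(w^-,v_i)\ge3r/2.$$
Choose a multiple $b_i\in[-1,1]$ of $r/4$ within $r/4$ of the midpoint of these two correlations. Define
$$F_i^\pm(w)=\max\Big\{F_i(w),\ 2\mp\frac4r\big(G(w,v_i)-b_i\big)\Big\}.$$
Then $F_i^\pm(w^\pm)\le a_{i+1}$.

The sets $\{F_i^+\le1\}$ and $\{F_i^-\le1\}$ lie in $\{F_i\le1\}$. Between them the value of $G(\cdot,v_i)$ differs by at least $r/2$, so they are at distance at least $r/4$. Thus one of them has $r/4$-packing number at most half that of $\{F_i\le1\}$. Let $F_{i+1}$ be the corresponding function. Append $\sigma_i$, $b_i$, and the chosen sign to the name.

After $T$ steps the packing number would be less than one. The set $\{F_T\le1\}$ would nevertheless be nonempty, since $a_T=3/4$. So the construction stops at some $i<T$, where $a_i+\gamma\le1$. For small $r$, the number of possible names satisfies
$$\log|\Sigma|\le(T+1)\big(1/\lambda'+\log(C/r)\big)\le J^{2c+3}.$$

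*Decoding.* The decoder repeats the recorded steps with $\hat G,\hat F$ in place of $G,F$, using $\hat v_i=\operatorname{Dec}(\sigma_i,\hat G,\hat\Phi_i)$. We claim that $\|\hat F_i-F_i\|\le e$ at every step. This holds for $i=0$. If it holds for $i$, then (5) gives
$$\|\hat\Phi_i-\Phi_i\|\le\max(e/\gamma,8\lambda)\le\lambda',\qquad\|\hat G-G\|\le\lambda'r'.$$
The inductive hypothesis yields $\operatorname{dist}(\hat v_i,v_i)\le r'$. So the new term in the maximum has error at most $(4/r)(\lambda r+2r')=e$. A maximum of two terms with errors at most $e$ has error at most $e$, which proves the claim.

At the last step, output any $w\in\Omega$ with $\hat F_i(w)\le a_i+\gamma/2$. Since $e\le\gamma/2$, such a point exists, and every such point lies in $\{F_i\le a_i+\gamma\}$. That set has diameter at most $r$, and $F\le F_i\le1$ on it. $\square$

## Appendix F. Completion of the near-optimal bounds

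**Proof of Theorem 2.2(a).** Let $r$ be a sufficiently small multiple of $\alpha$, depending only on $d$, so that Lemma 4.2 applies and $3r+4r/\theta\le\alpha/4$. Use that lemma with $j=d$.

For a distribution $D$, write $R_D$ for its risk function and put $F_D=(R_D-\inf R_D)/r-1$. Fix a name $\sigma(D)$ for the pair $(D,F_D)$. Define
$$\|D-D'\|=\max\{\|G_D-G_{D'}\|,\ \|R_D-R_{D'}\|\},$$
so that $\|F_D-F_{D'}\|\le2\|D-D'\|/r$.

*Select a name.* Let $D$ be the true distribution. Put $\xi=\lambda r/16$ and
$$s(\sigma)=\inf\{\|D-D'\|/\xi:\ \sigma(D')=\sigma\}.$$
Then $\min s=0$. Replace $D$ by the empirical distribution of $C(d+\log(1/\rho))/(\rho\lambda^2r)^2$ examples. By (A1), the resulting score is $(\rho\lambda/16)$-accurate except with probability $\rho/256$. Apply Select. By Lemma 3.4, the selected name has $s(\sigma)\le3$ except with probability $\rho/256$. Two runs select different names with probability at most $\rho/8+\rho/128$.

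*Sample from its cluster.* Let $\nu_\sigma$ be the law of $\operatorname{Dec}(\sigma,G_{\hat D},F_{\hat D})$, where $\hat D$ is the empirical distribution of $Cd/\xi^2$ fresh examples. By (A1), $\|\hat D-D\|\le4\xi$ with probability at least $1-\theta/2$.

Suppose $s(\sigma)\le3$. Choose $D'$ with $\sigma(D')=\sigma$ and $\|D-D'\|\le4\xi$. On the preceding event, $\|\hat D-D'\|\le\lambda r/2$, so Lemma 4.2 applies for $D'$. Transferring its conclusions to $D$ shows that $\nu_\sigma$ gives mass at least $1-\theta/2$ to a set $Z$ of diameter at most $2r$. Every member of $Z$ has excess risk at most $3r$.

*Take a deep point.* Apply Theorem 4.1 to $\nu_\sigma$ with a fresh seed, disagreement $\rho/8$, failure probability $\rho/256$, and exponent $\eta/2$. Suppose the output $w$ has depth at least $\theta$, and fix $w^0\in Z$. At every $x$ where $h_w(x)\ne h_{w^0}(x)$, members of $Z$ of total mass at least $\theta/2$ also disagree with $h_{w^0}$. Integrating over $x$ gives
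$$(\theta/2)\operatorname{dist}_D(w,w^0)\le2r.$$
Thus $R(w)\le\mathrm{OPT}+3r+4r/\theta\le\mathrm{OPT}+\alpha/4$.

Accuracy fails with probability at most $\rho/128$. The disagreement at any fixed query is at most $\rho/8+\rho/128+\rho/8<\rho/2$. Since $1/\lambda$ is polylogarithmic in $1/\alpha$ for fixed $d$, the sample size so far is at most $C_{d,\eta}(\alpha\rho)^{-2-\eta}$. Fact (A6) completes the proof. $\square$

**Proof of Theorem 2.2(b).** Let $\nu$ be the law of an ERM on $Cd^2\log(d/\alpha)/\alpha$ examples. Apply Theorem 4.1 with $\zeta=\beta$. Replicability for every $D$ and the sample bound follow directly.

Suppose $\mathrm{OPT}=0$. A halfspace whose risk is smaller than the mass of each observed example is consistent with the sample. So the ERM is almost surely consistent, and (A1) gives $\mathbb E_{w'\sim\nu}R(w')\le\theta\alpha$.

If the output $w$ has depth at least $\theta$, then every example that it misclassifies is also misclassified by a $\nu$-fraction at least $\theta$ of the parameters. Hence $\theta R(w)\le\mathbb E_{w'\sim\nu}R(w')\le\theta\alpha$. $\square$
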